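# The Inverse Scale Space Flow Learns Finite ReLU Networks at an Exponential Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heeringa, Roith, Brune and Burger proved that the inverse scale space flow in Barron space reduces the $L^2$ loss at the rate $\mathcal O(1/t)$, and the Bregman distance at the same rate under a source condition. We show that both rates are exponential when the target is a finite ReLU network whose hyperplanes are distinct and meet the data. The parameters also converge exponentially to the set of optimal representations, and the same holds for Bregman iterations with any step size. The dimension, the width and the angles between the neurons are arbitrary, and no source or non-degeneracy condition is assumed. The data may be Gaussian or uniform on a convex body, among other choices. With noise of size $\delta$, the Bregman distance reaches $\mathcal O(\delta^2\log(1/\delta))$ in logarithmic time. The exponential order is optimal, whereas for general targets with a source condition no power of $t$ can be gained.

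**Keywords:** Barron Space, Inverse Scale Space, Bregman Iterations, ReLU Networks, Exponential Convergence

## 1 Introduction

A sparse neural network can be trained by starting with no neurons and letting them enter when the data call for them. The inverse scale space flow is a convex method of this kind. It accumulates the residual in a dual variable, and a neuron may enter once its correlation with that variable reaches a threshold.

Heeringa et al. (2025) analysed this flow for shallow networks of unlimited width. Their rates do not distinguish a sparse target from any other Barron function. This leaves open how fast the method is on finite networks, which are the targets it is designed to find.

### 1.1 Related work

Bregman iterations are due to Osher et al. (2005), and their continuous limit to Burger et al. (2006). Burger et al. (2007) obtained the rate $\mathcal O(1/t)$ for the Bregman distance under a source condition. In Barron space, the main theorem of Heeringa et al. (2025, theorem 3.1) gives
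$$\mathcal R_f(\mu_t)\le \mathcal R_f(\mu^\dagger)+\frac{J(\mu^\dagger)}{t},\qquad D_J^{p_t}(\mu^\dagger,\mu_t)\le\frac{\|\phi\|^2}{2t},\tag{1.1}$$
where the second bound requires a source element $\phi$. With a source element, the theory of Brezis (1973) improves the first bound to $\mathcal O(1/t^2)$. Other polynomial rates for Bregman iterations were proved by Frick and Grasmair (2012) and Sprung and Hohage (2019). For a finite dictionary the method terminates (Yin et al., 2008; Burger et al., 2013). This rests on a polyhedral structure that a continuum of neurons does not have.

Several other algorithms on measures converge exponentially (Flinth et al., 2021; Pieper and Walter, 2021; Chizat, 2022). These results concern a penalised problem with smooth features, and they assume that its dual solution is non-degenerate.

For the ReLU, Akiyama and Suzuki (2021) treat penalised training with orthogonal target neurons. Zhou et al. (2021) and Zhou and Ge (2024) prove local polynomial rates for gradient descent on Gaussian data. We use their decomposition of the residual, and the second paper constructs a non-degenerate certificate for Gaussian data without biases. Over-parameterised gradient descent can be polynomially slow even for one target neuron (Xu and Du, 2023). Del Grande et al. (2026) study the sparsity of minimisers for finitely many samples.

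### 1.2 Our contribution

We improve (1.1) for finite ReLU networks, under the assumptions of section 2. We consider three cases.

1. **Ideal case.** The loss, the Bregman distance and the parameter error are $\mathcal O(e^{-ct})$.
2. **Noisy case.** The Bregman distance reaches $\mathcal O(\delta^2\log(1/\delta))$ at a time of order $\log(1/\delta)$. The bound of Heeringa et al. reaches $\mathcal O(\delta)$ at a time of order $1/\delta$.
3. **Biased case.** For a sampling bias of size $\varepsilon$, the loss and the Bregman distance are $\mathcal O(e^{-ct}+\varepsilon\log(1/\varepsilon))$ at all times.

The main obstacle is that the flow selects its own limiting certificate. The existence of one non-degenerate certificate says nothing about that limit. We show that the flow produces the curvature it needs. Because of the kink of the ReLU, mass placed beside a target neuron changes the dual variable by a cubic term of a fixed sign. If this goes on for an infinite amount of time, the limit must be non-degenerate at that neuron. Otherwise the neuron is matched exactly outside a set of times of finite measure.

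Section 2 contains the assumptions and the optimality conditions. Sections 3 to 5 treat the three cases. Section 6 shows that the exponential order is optimal and that some restriction on the target is necessary.

### 1.3 Background information

#### 1.3.1 Barron functions

Let $\rho$ be a probability measure on $\mathbb R^d$ with finite second moment. For networks with biases put $n=d+1$ and $\tilde x=(x,1)$. For networks without biases put $n=d\ge2$ and $\tilde x=x$. Functions of $y\in\mathbb R^n$ are viewed as functions of $x$ through $y=\tilde x$.

Let $\sigma_\omega(y)=\max(0,\omega\cdot y)$. Since the ReLU is homogeneous, we take the unit sphere $\Omega\subset\mathbb R^n$ as parameter space. For a continuous weight $V>0$ on $\Omega$ and a signed measure $\mu\in\mathcal M(\Omega)$, define
$$K\mu=\int_\Omega\sigma_\omega\,d\mu(\omega),\quad L_\rho r(\omega)=\langle r,\sigma_\omega\rangle_{L^2(\rho)},\quad J(\mu)=\int_\Omega V\,d|\mu|,\quad \mathcal R_f(\mu)=\tfrac12\|K\mu-f\|_{L^2(\rho)}^2 .$$
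A function $p\in C(\Omega)$ lies in $\partial J(\mu)$ if and only if $|p|\le V$ and $\langle p,\mu\rangle=J(\mu)$. The positive and negative parts of $\mu$ are then supported in $\{p=V\}$ and $\{p=-V\}$, and the Bregman distance is
$$D_J^p(\mu',\mu)=J(\mu')-\langle p,\mu'\rangle\ge 0 .$$
We call $\phi\in L^2(\rho)$ a *source element* for $\mu^\dagger$ if $L_\rho\phi\in\partial J(\mu^\dagger)$.

#### 1.3.2 The flow and the Bregman iterations

The inverse scale space flow is
$$\mu_t\in\operatorname*{arg\,min}_{\mu\in\partial J^*(p_t)}\mathcal R_f(\mu),\qquad \partial_tp_t=L_\rho(f-K\mu_t),\qquad p_0=0.\tag{1.2}$$
It is constructed from the following result, in which $\partial^\circ$ denotes the subgradient of least norm.

**Proposition 1.1** (Brezis, 1973, theorems 3.1 and 3.2). *Let $\Psi$ be proper, convex and lower semi-continuous on a Hilbert space, and let $r_0\in\operatorname{dom}\partial\Psi$. Then $\partial_tr_t\in-\partial\Psi(r_t)$ has a unique Lipschitz solution. Its right derivative equals $-\partial^\circ\Psi(r_t)$ and has non-increasing norm. For $s<t$ and $v\in\operatorname{dom}\partial\Psi$,*
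$$\|\partial_t^+r_t\|\le\|\partial^\circ\Psi(v)\|+\frac{\|r_s-v\|}{t-s}.$$

Following Heeringa et al. (2025, section 2.2), take $r_0=0$ and $\Psi(r)=J^*(L_\rho r)-\langle f,r\rangle$. Since $J^*$ is continuous at $0$, we have $\partial\Psi(r)=K\partial J^*(L_\rho r)-f$, so $p_t=L_\rho r_t$ solves (1.2). The functions $r_t$ and $K\mu_t$ are unique. We choose $\mu_t$ weak\* measurable in $t$, as the Kuratowski–Ryll-Nardzewski selection theorem allows.

The Bregman iterations with step $\lambda>0$ start from $\mu_0=0$ and $p_0=0$. For $t\in\lambda\mathbb N$ they are
$$\mu_t\in\operatorname*{arg\,min}_\mu\ D_J^{p_{t-\lambda}}(\mu,\mu_{t-\lambda})+\lambda\mathcal R_f(\mu),\qquad p_t=p_{t-\lambda}+\lambda L_\rho(f-K\mu_t).\tag{1.3}$$

### 1.4 Notation and definitions

We treat (1.2) and (1.3) together. For (1.3), times are multiples of $\lambda$, and $\int_s^t$ means $\lambda\sum_{s<\tau\le t}$. The corresponding measure of a set $Z$ of times is $|Z|$. In both cases
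$$r_t=\int_0^t(f-K\mu_s)\,ds,\qquad p_t=L_\rho r_t\in\partial J(\mu_t).$$
Unmarked norms are those of $L^2(\rho)$ for functions and of total variation for measures. We write
$$E_t=\|K\mu_t-f\|,\qquad D_t=D_J^{p_t}(\mu^\dagger,\mu_t).$$
The residual $E_t$ is non-increasing. For (1.3) this follows by using $\mu_{t-\lambda}$ as a competitor.

The set of minimisers of $J$ subject to $K\mu=f$ is $\mathcal S$. Distances to $\mathcal S$ are taken in the norm
$$\|\mu\|_{KR}=\sup\{\langle\varphi,\mu\rangle:\|\varphi\|_\infty\le1,\ \operatorname{Lip}(\varphi)\le1\}.$$
Functions on $\Omega$ are extended positively 1-homogeneously. The constants $c,C>0$ may change from line to line. They depend on $\rho$, $V$, $\mu^\dagger$ and $\lambda$, but not on $t$, $\delta$ or $\varepsilon$.

## 2 Inverse scale space flow for finite networks

In this section we state our assumptions, recall the energy estimates, and show that a source element always exists.

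**(A1) Data.** There are an open convex set $\Gamma\subseteq\mathbb R^n$ and a compactly supported Lipschitz function $w_0\ge0$ such that $w=w_0\mathbf 1_\Gamma$ satisfies $\int F(\tilde x)\,d\rho(x)=\int F\,w\,dy$ for every continuous, positively 2-homogeneous $F$.

**(A2) Target.** We have $f=K\mu^\dagger$, where $\mu^\dagger=\sum_{i=1}^m s_i\alpha_i\delta_{\omega_i}$ with $s_i=\pm1$ and $\alpha_i>0$. The hyperplanes $H_i=\omega_i^\perp$ are distinct, and each meets $\{w>0\}$.

**(A3) Weight.** $V$ is even, and it is of class $C^{2,1}$ near each $\omega_i$.

Every constant weight on $\Omega$ satisfies (A3). The weight $V(a,b)=1+\|a\|_2+|b|$ of Heeringa et al. satisfies it when the target biases are non-zero. Without biases that weight is constant.

### 2.1 Admissible distributions

**Proposition 2.1.** *With biases, (A1) holds if $d\rho=g\mathbf 1_{\mathcal X}\,dx$, where $\mathcal X$ is open and convex and $g\ge 0$ is Lipschitz on $\mathbb R^d$ with $g+|\nabla g|\le C(1+|x|)^{-d-5}$. Then $(a,b)^\perp$ meets $\{w>0\}$ exactly when $\{a\cdot x+b=0\}$ meets $\mathcal X\cap\{g>0\}$. Without biases, (A1) holds for the standard Gaussian.*

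*Proof.* Choose $0\le\chi\in C_c^\infty(0,\infty)$ with $\int\chi(\tau)\,d\tau/\tau=1$. Let $\Gamma=\{\tau(x,1):\tau>0,\ x\in\mathcal X\}$. For $y=\tau(x,1)$ with $\tau>0$ put
$$w_0(y)=\chi(|y|)\,\tau^{-d-3}g(x),$$
and put $w_0=0$ elsewhere. Where $\chi(|y|)\neq0$ we have $1+|x|\asymp1/\tau$, so the decay of $g$ makes $w_0$ Lipschitz. The substitution $dy=\tau^d\,d\tau\,dx$ gives (A1). For the last statement, take $\Gamma=\mathbb R^d$ and a suitably normalised radial $w_0$. ∎

This covers finite mixtures of Gaussian densities, and all Lipschitz densities on convex bodies.

By (A1), the closed spans of the neurons in $L^2(\rho)$ and in $L^2(w)$ are isometric, and we identify them. Fix $R$ with $\operatorname{supp}w\subseteq\{|y|\le R\}$. By (A2), there are open balls $O_i$ of a common radius $2\eta$, centred on $H_i$, whose closures lie in $\{w>0\}$ and miss $H_j$ for $j\neq i$. When $i$ is fixed, we write $y=y_0\omega_i+y'$ with $y'\in H_i$.

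### 2.2 Energy estimates

The following estimates are known in substance (Burger et al., 2007; Heeringa et al., 2025). They need only $f=K\mu^\dagger$ for some $\mu^\dagger\in\mathcal M(\Omega)$, and not (A1)–(A3).

**Proposition 2.2.** *For $s\le t$,*
$$D_t+\int_s^tE_\tau^2\,d\tau\le D_s,\tag{2.1}$$
*with equality for the flow. If $\phi$ is a source element, then*
$$\|r_t-\phi\|\le\|\phi\|,\qquad D_t\le\frac{\|\phi\|^2}{2t},\qquad E_t\le\frac C{1+t}.\tag{2.2}$$

*Proof.* We have $D_t=J(\mu^\dagger)-\langle r_t,f\rangle$. The function $s\mapsto\langle r_s,K\mu_t\rangle$ is at most $J(\mu_t)$, with equality at $s=t$. For the flow this gives $\langle\partial_tr_t,K\mu_t\rangle=0$, and hence $\partial_tD_t=-E_t^2$, almost everywhere. For the iterations it gives $\langle r_t-r_{t-\lambda},K\mu_t\rangle\ge0$, and hence $D_{t-\lambda}-D_t\ge\lambda E_t^2$.

Whenever $L_\rho r\in\partial J(\mu)$,
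$$\langle r-\phi,K\mu-f\rangle=D_J^{L_\rho r}(\mu^\dagger,\mu)+D_J^{L_\rho\phi}(\mu,\mu^\dagger).\tag{2.3}$$
Applying this to $(r_t,\mu_t)$ gives $\frac12\|r_t-\phi\|^2+\int_0^tD_s\,ds\le\frac12\|\phi\|^2$. The first two bounds in (2.2) follow. The third follows from $E_{2t}^2\le D_t/t$, which is a consequence of (2.1). ∎

### 2.3 Optimality conditions

We build a source element by interpolating with narrow peaks, as in Candès and Fernandez-Granda (2014). Each peak comes from a function supported in a thin slab around $H_i$.

**Proposition 2.3** (Source condition). *Under (A1)–(A3) there is $\phi\in L^2(\rho)$ such that $p^\dagger=L_\rho\phi$ is even, $p^\dagger(\omega_i)=s_iV(\omega_i)$, and*
$$V(\omega)-|p^\dagger(\omega)|\ge c\operatorname{dist}(\omega,\{\pm\omega_1,\dots,\pm\omega_m\})^2\qquad(\omega\in\Omega).\tag{2.4}$$
*In particular, $\phi$ is a source element and $\mu^\dagger\in\mathcal S$.*

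*Proof.* Choose $0\le\chi_i\in C_c^\infty(H_i\cap O_i)$ with integral one. Choose a smooth even $\psi$ with $\psi(0)=1$ and $0\le\psi(\tau)\le(1-\tau^2)_+$. For small $h>0$, $\beta_i\in\mathbb R$ and $\gamma_i\in H_i$, set
$$\Phi_i(y)=\Big(\beta_i-\frac{y_0}h\,\gamma_i\cdot y'\Big)\psi\Big(\frac{y_0}h\Big)\chi_i(y'),\qquad Q_i(\omega)=\int\sigma_\omega\,\partial_{y_0}^2\Phi_i\,dy .$$
Since $\Phi_i$ is supported in $O_i$, we have $\partial_{y_0}^2\Phi_i/w\in L^2(w)$. Projecting it onto the closed span of the neurons shows that $Q_i$ lies in the range of $L_\rho$. Moreover, $Q_i$ is even, because $\sigma_\omega-\sigma_{-\omega}$ is linear.

For $z\in H_i$, two integrations by parts give
$$Q_i(\omega_i+z)=\beta_iG_i(z/h)+\gamma_i\cdot\tilde G_i(z/h),$$
where
$$G_i(\zeta)=\int\psi(\zeta\cdot y')\chi_i\,dy',\qquad \tilde G_i(\zeta)=\int y'\,(\zeta\cdot y')\,\psi(\zeta\cdot y')\chi_i\,dy'.$$
These functions are bounded with bounded derivatives. They satisfy $G_i(0)=1$, $\nabla G_i(0)=0$ and $\tilde G_i(0)=0$. The matrix $\Sigma_i=\nabla\tilde G_i(0)=\int y'\otimes y'\chi_i\,dy'$ is invertible on $H_i$, and
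$$0\le G_i(\zeta)\le1-c\min(1,|\zeta|^2).$$

For $\omega\notin\mathbb R\omega_i$, the integrals of $\sigma_\omega\chi_i$ and $\sigma_\omega y'\chi_i$ over $y'$ are smooth in $(y_0,\omega)$. This is seen by using $\omega\cdot y$ as one of the integration variables. We move $\partial_{y_0}^2$ onto these integrals and recall that $|y_0|\le h$ on the support of $\Phi_i$. On each compact set disjoint from $\mathbb R\omega_i$ this yields
$$\|Q_i\|_{C^2}\le Ch(|\beta_i|+|\gamma_i|).\tag{2.5}$$

Let $p^\dagger=\sum_iQ_i$. We require $u_i^\dagger(z)=(V-s_ip^\dagger)(\omega_i+z)$ and its gradient to vanish at $z=0$. By (2.5), this is a linear system whose matrix is an $\mathcal O(h)$ perturbation of that of
$$\beta_i=s_iV(\omega_i),\qquad\Sigma_i\gamma_i=h\,s_i\nabla_{H_i}V(\omega_i).$$
For small $h$ it has a solution with $\beta_i=s_iV(\omega_i)+\mathcal O(h)$ and $\gamma_i=\mathcal O(h)$. Hence, on a fixed neighbourhood of $0$,
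$$u_i^\dagger(z)=V(\omega_i)\big(1-G_i(z/h)\big)+\Delta_i(z),\qquad|\Delta_i(z)|\le C\min\big(|z|^2/h,\ |z|+h\big).$$
The first bound on $\Delta_i$ uses $\Delta_i(0)=0$, $\nabla\Delta_i(0)=0$ and $|\nabla^2\Delta_i|\le C/h$.

Use the first bound for $|z|\le h$ and the second for $|z|\ge h$. We find $h_1>0$, independent of $h$, such that $u_i^\dagger(z)\ge c\min(1,|z|^2/h^2)$ for $|z|\le h_1$ and all small $h$. We also have $s_ip^\dagger(\omega_i+z)\ge-Ch$ there. The same bounds hold near $-\omega_i$ by evenness. On the rest of $\Omega$, (2.5) gives $|p^\dagger|\le Ch$. Fixing a small $h$ proves (2.4). ∎

## 3 Idealized setting

In this section we prove the main result.

**Theorem 3.1** (Ideal case). *Assume (A1)–(A3). Let $(\mu_t,p_t)$ be the flow (1.2), or the iterations (1.3) with any $\lambda>0$. There are $c,C>0$ and a source element $r_\infty$ such that, for all $t\ge0$,*
$$\mathcal R_f(\mu_t)+D_J^{p_t}(\mu^\dagger,\mu_t)+\operatorname{dist}(\mu_t,\mathcal S)+\|r_t-r_\infty\|\le Ce^{-ct}.\tag{3.1}$$
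*Moreover, each $i$ satisfies at least one of the following.*

*(a) $|\mu_t|(\{\omega_i,-\omega_i\})\ge\alpha_i/2$ for all $t$ outside a set of finite measure.*

*(b) There is a neighbourhood $U$ of $\omega_i$ such that, for all large $t$, the positive part of $s_i\mu_t$ has at most one support point in $U$ and at most one in $-U$.*

We first locate the mass of $\mu_t$. We then compute how this mass bends $p_t$. Finally, we show that $D_t\le CE_t^2$ outside a set of times of finite measure.

### 3.1 Localisation of the measure

Let $B_i=\{z\in H_i:|z|<h_0\}$. The maps $z\mapsto\pm(\omega_i+z)/|\omega_i+z|$ parametrise two caps of $\Omega$. We fix $h_0\le\min(1,\eta,\eta/R)$ so small that:

- the $2m$ caps are disjoint;
- on the two caps with index $i$, $V$ is $C^{2,1}$ and $s_ip^\dagger\ge0$;
- for $j\ne i$ and $z\in B_j$, the function $(\omega_j+z)\cdot y$ has no zero on $O_i$.

Call the target *balanced* if $0\in\operatorname{conv}\{s_1\omega_1,\dots,s_m\omega_m\}$. If it is not balanced, separation gives, after shrinking $h_0$, a vector $\mathbf e$ with
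$$s_i\,\mathbf e\cdot(\omega_i+z)\ge1\qquad\text{for all }i\text{ and }z\in B_i.\tag{3.2}$$

Given $\mu$, restrict the positive part of $s_i\mu$ to the cap around $\pm\omega_i$, transport it to $B_i$, and divide by $|\omega_i+z|$. Call the result $\pi_i^\pm\ge0$, and let $\mu^{\rm far}$ be the remainder of $\mu$. If the target is not balanced, we instead leave the caps around $-\omega_i$ in $\mu^{\rm far}$ and put $\pi_i^-=0$. Set
$$\pi_i=\pi_i^++\pi_i^-,\qquad v=\sum_is_i\int(\omega_i+z)\,d\pi_i^-(z).$$
Since $\sigma_{-\omega}(y)=\sigma_\omega(y)-\omega\cdot y$, we have
$$K\mu-f=\sum_is_i\Big(\int\sigma_{\omega_i+z}\,d\pi_i(z)-\alpha_i\sigma_{\omega_i}\Big)-v\cdot y+K\mu^{\rm far}.\tag{3.3}$$

**Lemma 3.2.** *Let $L_\rho r\in\partial J(\mu)$ and $E=\|K\mu-f\|$, and suppose that $\|r\|\le C_0$ and $E\le C_0$. With constants that also depend on $C_0$,*
$$\|\mu^{\rm far}\|+|v|+|\pi_i(B_i)-\alpha_i|+\Big|\int z\,d\pi_i\Big|\le CE,\tag{3.4}$$
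$$\int_{|z|\ge h}|z|\,d\pi_i\le CEh^{-1/2}\quad(h>0),\qquad\int|z|\,d\pi_i\le CE^{2/3},\tag{3.5}$$
$$\operatorname{dist}(\mu,\mathcal S)\le CE^{2/3}.\tag{3.6}$$

*Proof.* We keep the caps around $-\omega_i$ in all cases until the last paragraph. By (2.3), $J(\mu)-\langle p^\dagger,\mu\rangle\le CE$. Together with (2.4) and $s_ip^\dagger\ge0$ on the caps, this gives
$$\|\mu^{\rm far}\|+\sum_i\int|z|^2\,d\pi_i\le CE.\tag{3.7}$$
Following Zhou et al. (2021), write
$$\sigma_{\omega_i+z}(y)=\mathbf 1_{\{\omega_i\cdot y>0\}}(\omega_i+z)\cdot y+W_{i,z}(y),\qquad0\le W_{i,z}(y)\le|z\cdot y|\,\mathbf 1_{\{|\omega_i\cdot y|\le|z\cdot y|\}}.$$
With $\xi_i=\int(\omega_i+z)\,d\pi_i-\alpha_i\omega_i$, equation (3.3) becomes
$$K\mu-f=\Big[\sum_is_i\mathbf 1_{\{\omega_i\cdot y>0\}}\,\xi_i\cdot y-v\cdot y\Big]+\sum_is_i\int W_{i,z}\,d\pi_i+K\mu^{\rm far}.\tag{3.8}$$
We have $\|W_{i,z}\|_{L^1(w)}\le C|z|^2$. By (3.7), the bracket therefore has $L^1(w)$ norm at most $CE$. The bracket is linear on each half of $O_i$, and its two gradients differ by $s_i\xi_i$. It thus vanishes in $L^1(w)$ only if all $\xi_i$, and then $v$, vanish. Equivalence of norms in finite dimension gives $|v|+\sum_i|\xi_i|\le CE$. This proves (3.4).

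For $j\ne i$, the functions $W_{j,z}$ vanish on $O_i$. Hence (3.8) gives
$$\Big\|\int W_{i,z}\,d\pi_i\Big\|_{L^2(O_i)}\le CE.$$
When $y_0$ and $z\cdot y'$ have opposite signs, $W_{i,z}=(|z\cdot y'|-|y_0|)_+$. For $h\le|z|<h_0$ and $\hat z=z/|z|$, it follows that
$$\int_{-h}^hW_{i,z}\,dy_0\ge\tfrac12|z\cdot y'|\min(|z\cdot y'|,h)\ge\tfrac12h|z|\,|\hat z\cdot y'|\min(|\hat z\cdot y'|,1).$$
Integrating over the ball in $H_i$ of radius $\eta$ concentric with $O_i$ gives at least $ch|z|$, uniformly in $\hat z$. The region of integration lies in $O_i$ and has volume $Ch$. Since $W_{i,z}\ge0$, Cauchy–Schwarz yields
$$ch\int_{|z|\ge h}|z|\,d\pi_i\le C\sqrt h\,E.$$
This is the first bound in (3.5). The second follows by splitting the integral at $h=E^{2/3}$.

Put $a_i^\pm=\pi_i^\pm(B_i)$. By (3.4) and (3.5), $\mu$ is within $CE^{2/3}$ of $\sum_is_i(a_i^+\delta_{\omega_i}+a_i^-\delta_{-\omega_i})$ in the norm $\|\cdot\|_{KR}$. Up to an error $CE^{2/3}$, the coefficients solve
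$$a_i^\pm\ge0,\qquad a_i^++a_i^-=\alpha_i,\qquad\sum_is_ia_i^-\omega_i=0.$$
This system is feasible. Each solution gives a measure that represents $f$ at cost $J(\mu^\dagger)$, and so belongs to $\mathcal S$. For a fixed feasible system of finitely many linear equations and inequalities, the distance to the solution set is at most a constant times the violation (Hoffman, 1952). This proves (3.6).

If the target is not balanced, (3.2) gives $\sum_i\pi_i^-(B_i)\le\mathbf e\cdot v\le CE$. Moving these caps into $\mu^{\rm far}$ therefore preserves all the estimates. ∎

By (2.2), the lemma applies to $\mu_t$ with constants independent of $t$. We often omit the index $t$ below.

### 3.2 Curvature of the dual variable

For $z\in B_i$ define
$$u_{i,t}(z)=(V-s_ip_t)(\omega_i+z)\ge0,\qquad\dot u_{i,t}(z)=s_i\langle K\mu_t-f,\sigma_{\omega_i+z}\rangle.$$
Then
$$u_{i,t}=V(\omega_i+\cdot)+\int_0^t\dot u_{i,s}\,ds,\qquad D_t=\sum_i\alpha_iu_{i,t}(0).\tag{3.9}$$

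The Hessian of $\dot u_i$ will be an integral over the hyperplane $(\omega_i+z)^\perp$. We parametrise this hyperplane by $P_zy'=y'-(z\cdot y')\omega_i$. Since $|P_zy'|\ge|y'|$, only the set $Y=\{y'\in H_i:|y'|\le R\}$ contributes.

Call a family $(F_z)_{z\in B_i}$ of functions on $Y$ *$a$-regular* if
$$\|F_z\|_\infty\le a,\qquad\|F_z-F_{\tilde z}\|_{L^1(Y)}\le a|z-\tilde z|.$$
The product of an $a$-regular and a $b$-regular family is $2ab$-regular.

**Lemma 3.3.** *If $A$ is convex and contains $O_i$, then $\mathbf 1_A\circ P_z$ is $C$-regular, with $C$ independent of $A$. In particular, $w\circ P_z$ is $C$-regular.*

*Proof.* Let $y^*$ be the centre of $O_i$. The set $A_z=\{y'\in Y:P_zy'\in A\}$ is convex and contains $y^*$. Put $\tau=R|z-\tilde z|/\eta$. We may assume that $0<\tau<1$. For $y'\in A_z$,
$$P_{\tilde z}\big((1-\tau)y'+\tau y^*\big)=(1-\tau)P_zy'+\tau\Big[P_{\tilde z}y^*+\frac{1-\tau}\tau(P_{\tilde z}-P_z)y'\Big].$$
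The bracket is at distance less than $2\eta$ from $y^*$, so it belongs to $A$. Thus $(1-\tau)A_z+\tau y^*\subseteq A_z\cap A_{\tilde z}$. The volume of $A_z\setminus A_{\tilde z}$ is therefore at most $(1-(1-\tau)^{n-1})\operatorname{vol}(Y)\le C\tau$. Exchanging $z$ and $\tilde z$ finishes the proof. ∎

The next lemma contains the sign information on which the argument rests.

**Lemma 3.4.** *We have $\|\dot u_i\|_{C^2(B_i)}\le CE^{2/3}$. For $z\in B_i$,*
$$2\dot u_i(0)-2\dot u_i(z)+\big(\nabla\dot u_i(0)+\nabla\dot u_i(z)\big)\cdot z\le CE^{2/3}|z|^3,\tag{3.10}$$
$$\dot u_i(z)+\dot u_i(-z)-2\dot u_i(0)-z^\top\nabla^2\dot u_i(0)z\le\big(CE^{2/3}-c\,\pi_i\{\zeta:|\zeta|\ge|z|\}\big)|z|^3.\tag{3.11}$$

*Proof.* Let $F=s_i(K\mu-f)$. By dominated convergence,
$$\nabla\dot u_i(z)=\int_Yy'\int_{-z\cdot y'}^\infty Fw\,dy_0\,dy'.$$
Both $\dot u_i$ and its gradient are bounded by $CE$. Moreover,
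$$\nabla^2\dot u_i(z)=\int_Y(Fw)(P_zy')\;y'\otimes y'\,dy'.\tag{3.12}$$
Indeed, the right side is continuous in $z$ by lemma 3.3, and by Fubini its integrals along segments give the increments of $\nabla\dot u_i$.

Rewrite (3.3) as
$$F=\sum_js_is_j\int(\sigma_{\omega_j+\zeta}-\sigma_{\omega_j})\,d\pi_j(\zeta)+F^0.$$
By (3.4), $F^0$ is $CE$-Lipschitz and vanishes at the origin. Hence $F^0\circ P_z$ is $CE$-regular.

For $j\ne i$ we use
$$(\sigma_{\omega_j+\zeta}-\sigma_{\omega_j})(y)=\int_0^1(\zeta\cdot y)\,\mathbf 1_{\{(\omega_j+\tau\zeta)\cdot y>0\}}\,d\tau.$$
Each of these half-spaces, or its complement, contains $O_i$. By lemma 3.3 and (3.5), the terms with $j\ne i$ give a $CE^{2/3}$-regular family.

For $j=i$, put $\kappa(a,b)=\min(|a|,|b|)\mathbf 1_{\{ab>0\}}$. Checking the four sign patterns gives $(b-a)_+-(-a)_+=b_+-\kappa(a,b)$. Therefore
$$(\sigma_{\omega_i+\zeta}-\sigma_{\omega_i})(P_zy')=(\zeta\cdot y')_+-\kappa(z\cdot y',\zeta\cdot y').$$
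Both terms are bounded by $R|\zeta|$, and the first does not depend on $z$.

Altogether, $F\circ P_z$ is a $CE^{2/3}$-regular family minus $\int\kappa(z\cdot y',\zeta\cdot y')\,d\pi_i(\zeta)$. The last integral is at most $CE^{2/3}$ and vanishes at $z=0$. With (3.12), this proves the $C^2$ bound. In the term containing $\kappa$, replacing $w(P_zy')$ by $w(y')$ costs at most $CE^{2/3}|z|$. We obtain
$$\nabla^2\dot u_i(z)=\nabla^2\dot u_i(0)-N(z)+\mathcal O(E^{2/3}|z|),\tag{3.13}$$
where
$$N(z)=\iint\kappa(z\cdot y',\zeta\cdot y')\,w(y')\;y'\otimes y'\,dy'\,d\pi_i(\zeta).$$

The left side of (3.10) equals $\int_0^1(2\tau-1)\,z^\top\nabla^2\dot u_i(\tau z)z\,d\tau$. The constant term in (3.13) contributes zero. The term $-N$ contributes a non-positive amount, because $\tau\mapsto z^\top N(\tau z)z$ is non-decreasing. This proves (3.10).

The left side of (3.11) equals
$$\int_0^1(1-\tau)\,z^\top\big(\nabla^2\dot u_i(\tau z)+\nabla^2\dot u_i(-\tau z)-2\nabla^2\dot u_i(0)\big)z\,d\tau.$$
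For $0\le\tau\le1$ we have
$$\begin{aligned}z^\top\big(N(\tau z)+N(-\tau z)\big)z&=\iint\min(\tau|z\cdot y'|,|\zeta\cdot y'|)\,(z\cdot y')^2\,w(y')\,dy'\,d\pi_i(\zeta)\\&\ge c\,\tau|z|^3\,\pi_i\{\zeta:|\zeta|\ge|z|\}.\end{aligned}$$
The inequality holds because $\int\min(|\hat z\cdot y'|,|\hat\zeta\cdot y'|)(\hat z\cdot y')^2w(y')\,dy'$ is a positive continuous function of the unit vectors $\hat z,\hat\zeta\in H_i$. Together with (3.13), this proves (3.11). ∎

### 3.3 Exponential convergence

Define
$$M_t=1+\int_0^tE_s^{2/3}\,ds,\qquad T_i(z)=u_i(0)+\nabla u_i(0)\cdot z.$$

**Lemma 3.5.** *At every time,*
$$\int u_i\,d\pi_i\le C\sqrt{MD}\,E,\tag{3.14}$$
$$T_i(z)-u_i(z)\le CM|z|^3\qquad\text{for }\pi_i\text{-almost every }z.\tag{3.15}$$
*For $0<h\le1$,*
$$\alpha_iu_i(0)\le\int_{|z|<h}(T_i-u_i)\,d\pi_i+C\sqrt{MD}\,Eh^{-1/2}+CDEh^{-3/2}.\tag{3.16}$$

*Proof.* Let $\ell\in\mathbb R^n$ be the vector with $p(\omega)-p(-\omega)=\ell\cdot\omega$ for all $\omega$. Put
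$$u_i^-(z)=(V-s_ip)(-\omega_i-z)=u_i(z)+s_i\,\ell\cdot(\omega_i+z)\ge0.$$
The measures $\pi_i^+$ and $\pi_i^-$ are carried by the zeros of $u_i$ and $u_i^-$, respectively. By (3.9) and lemma 3.4, both functions have Hessians bounded by $CM$.

Let $u$ be either function. Its non-negativity gives $|\nabla u(0)|\le u(0)/\tau+CM\tau$ for $0<\tau<h_0$. Since $D\le D_0$ and $M\ge1$, we may take $\tau=c\sqrt{D/M}$, or let $\tau\to0$ if $D=0$. Thus
$$u(0)\le CD\quad\Longrightarrow\quad|\nabla u(0)|\le C\sqrt{MD}.\tag{3.17}$$
By (3.9), this applies to every $u_i$.

We have $u_i=0$ on the support of $\pi_i^+$, and $u_i=-s_i\,\ell\cdot(\omega_i+z)$ on the support of $\pi_i^-$. Hence
$$\sum_i\int u_i\,d\pi_i=-\ell\cdot v.$$
If the target is not balanced, then $v=0$. If it is balanced, fix convex weights $\theta_i$ with $\sum_i\theta_is_i\omega_i=0$. Then
$$\sum_i\theta_iu_i^-(0)=\sum_i\theta_iu_i(0)\le CD.$$
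For an index $j$ with $\theta_j>0$, (3.17) therefore applies to both $u_j$ and $u_j^-$. Subtracting their values and gradients at $0$ gives $|\ell|\le C\sqrt{MD}$. Since $|v|\le CE$ and every $u_i$ is non-negative, (3.14) follows.

By (3.9), (3.10) and (A3),
$$2u(0)-2u(z)+\big(\nabla u(0)+\nabla u(z)\big)\cdot z\le CM|z|^3$$
holds for $u=u_i$. It also holds for $u=u_i^-$, because the left side vanishes on affine functions. For $\pi_i$-almost every $z$, one of these two functions has an interior minimum at $z$ with $u(z)=0$ and $\nabla u(z)=0$. For that function,
$$T_i(z)-u_i(z)=u(0)+\nabla u(0)\cdot z\le2u(0)+\nabla u(0)\cdot z\le CM|z|^3.$$
This is (3.15).

Finally, (3.4) and (3.17) give $\alpha_iu_i(0)\le\int T_i\,d\pi_i+C\sqrt{MD}\,E$. On $\{|z|<h\}$ we write $T_i=(T_i-u_i)+u_i$ and use (3.14). On $\{|z|\ge h\}$ we use $T_i(z)\le C(D/h+\sqrt{MD})|z|$ and (3.5). This gives (3.16). ∎

**Proposition 3.6.** *We have $\int_0^\infty E_t^{2/3}\,dt<\infty$. Consequently, $M_t$ is bounded, $r_t$ converges to a source element $r_\infty$, and $u_{i,t}$ converges in $C^2(B_i)$ to a function $u_{i,\infty}\ge0$ with $u_{i,\infty}(0)=0$.*

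*Proof.* If $E_t$ ever vanishes, it remains zero and the integral is finite. Otherwise, for large $t$, take $h=E^{1/2}$ in (3.16), use (3.15), and sum over $i$. This gives
$$D\le CME^{3/2}+C\sqrt{MD}\,E^{3/4}+CDE^{1/4}.$$
Since $E_t\to0$, Young's inequality yields $D_t\le CM_tE_t^{3/2}$ for large $t$.

Suppose that $E_t=\mathcal O(t^{-\gamma})$ with $1\le\gamma<3/2$. Then $M_t=\mathcal O(t^{1-2\gamma/3})$, and
$$E_{2t}^2\le D_t/t=\mathcal O(t^{-2\gamma/3-3\gamma/2}).$$
By monotonicity, $E_t=\mathcal O(t^{-13\gamma/12})$. We may start from $\gamma=1$ by (2.2). Since $(13/12)^5<3/2<(13/12)^6$, six steps give an exponent above $3/2$. Hence $E^{2/3}$ is integrable.

It follows that $E$ is integrable, so $r_t$ converges. The limit is a source element, because $|p_t|\le V$ and $D_t\to0$. The statements about $u_{i,t}$ follow from (3.9) and lemma 3.4. ∎

We now show that missing a neuron for an infinite amount of time forces non-degeneracy. Let
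$$Z_i=\{t:\pi_{i,t}(B_i\setminus\{0\})>\alpha_i/4\}.$$

**Proposition 3.7.** *If $|Z_i|=\infty$, then $\nabla^2u_{i,\infty}(0)$ is positive definite.*

*Proof.* The sets $Z_i(h)=\{t:\pi_{i,t}\{|\zeta|\ge h\}>\alpha_i/4\}$ increase to $Z_i$ as $h\downarrow0$. Fix $0<|z|\le h<h_0$. Integrate (3.11) over $(0,t]$, add the contribution $\mathcal O(|z|^3)$ of $V$, and let $t\to\infty$. Since $u_{i,\infty}(0)=0$, we obtain
$$0\le u_{i,\infty}(z)+u_{i,\infty}(-z)\le z^\top\nabla^2u_{i,\infty}(0)z+\big(C-c|Z_i(h)|\big)|z|^3,$$
with constants independent of $h$. For small $h$ the last term is negative. Hence $z^\top\nabla^2u_{i,\infty}(0)z>0$ in every direction. ∎

*Proof of theorem 3.1.* Fix $i$. If $|Z_i|<\infty$, then (3.4) gives $\pi_i(\{0\})\ge\alpha_i/2$ for all large $t\notin Z_i$. This is (a). At those times, (3.14) and the boundedness of $M$ give
$$u_i(0)\le C\sqrt D\,E.\tag{3.18}$$

If $|Z_i|=\infty$, propositions 3.6 and 3.7 give a fixed $h>0$ such that $u_{i,t}$ is strictly convex on $\{|z|<h\}$ for all large $t$. The same is then true of $u_{i,t}^-$. Each of these non-negative functions has at most one zero there, which is (b). Convexity also gives $T_i\le u_i$ there, so (3.16) again yields (3.18).

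Summing (3.18) over $i$, we find a set $Z$ of finite measure such that
$$D_t\le CE_t^2\qquad(t\notin Z).$$
For the flow, (2.1) now gives $\partial_tD_t\le-cD_t\mathbf 1_{\{t\notin Z\}}$, so $D_t\le D_0e^{-c(t-|Z|)}$. For the iterations, it gives $(1+c\lambda)D_t\le D_{t-\lambda}$ at all but finitely many steps. In both cases $D_t\le Ce^{-ct}$.

The remaining terms in (3.1) are bounded using $E_{2t}^2\le D_t/t$, estimate (3.6), and $\|r_t-r_\infty\|\le\int_t^\infty E_s\,ds$. ∎

## 4 Measurement noise

In this section we show that the noisy flow reaches the noise level in logarithmic time. Let $f^\delta\in L^2(\rho)$ be any function with $\|f^\delta-f\|\le\delta$, and let $(\nu_t,q_t)$ be the flow (1.2) for $f^\delta$.

**Theorem 4.1** (Measurement noise). *Assume (A1)–(A3). For $t\ge1$,*
$$\|K\nu_t-f\|\le3\delta+Ce^{-ct},\qquad D_J^{q_t}(\mu^\dagger,\nu_t)\le4\delta^2t+Ce^{-ct}.$$
*For $1\le t\le1/\delta$, we also have $\operatorname{dist}(\nu_t,\mathcal S)\le C(\delta^{2/3}+e^{-ct})$.*

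*Proof.* Let $r_t^\delta$ be the integrated residual of the noisy flow. Monotonicity of $\partial J$ gives
$$\tfrac12\partial_t\|r_t^\delta-r_t\|^2=\langle r_t^\delta-r_t,f^\delta-f\rangle-\langle q_t-p_t,\nu_t-\mu_t\rangle\le\delta\|r_t^\delta-r_t\|.$$
Together with theorem 3.1, this implies
$$\|r_t^\delta-r_\infty\|\le\delta t+Ce^{-ct}.\tag{4.1}$$
Since $r_\infty$ is a source element, $f-f^\delta$ is a subgradient of $r\mapsto J^*(L_\rho r)-\langle f^\delta,r\rangle$ at $r_\infty$. Proposition 1.1 with $v=r_\infty$ and $s=t/2$ yields
$$\|K\nu_t-f^\delta\|\le\delta+\frac2t\|r_{t/2}^\delta-r_\infty\|\le2\delta+Ce^{-ct}.$$
This proves the first bound. By (2.3) and Young's inequality,
$$D_J^{q_t}(\mu^\dagger,\nu_t)\le\|r_t^\delta-r_\infty\|\,\|K\nu_t-f\|\le4\delta^2t+Ce^{-ct}.$$
For $1\le t\le1/\delta$, both $\|r_t^\delta\|$ and $\|K\nu_t-f\|$ are bounded independently of $\delta$. The last claim therefore follows from (3.6). ∎

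For small $\delta$, stopping at $t=2c^{-1}\log(1/\delta)$ gives a Bregman distance $\mathcal O(\delta^2\log(1/\delta))$.

## 5 Biased sampling

In this section the flow $(\nu_t,q_t)$ for $f$ is run with another probability measure $\rho^\varepsilon$ with finite second moment. We assume only that
$$\sup_{\omega,\omega'\in\Omega}\Big|\int\sigma_\omega\sigma_{\omega'}\,d(\rho^\varepsilon-\rho)\Big|\le\varepsilon\le\tfrac12.\tag{5.1}$$
The supremum is at most $C\|1-d\rho^\varepsilon/d\rho\|_\infty$ when this density exists. If both measures live on a fixed bounded set, it is at most $CW_1(\rho,\rho^\varepsilon)$. These are the two kinds of bias studied by Heeringa et al. Empirical measures are also allowed.

**Theorem 5.1** (Biased sampling). *Assume (A1)–(A3) for $\rho$, and assume (5.1). With $\mathcal R_f$ measured under $\rho$, for all $t\ge0$,*
$$\mathcal R_f(\nu_t)+D_J^{q_t}(\mu^\dagger,\nu_t)\le C\big(e^{-ct}+\varepsilon\log(1/\varepsilon)\big).$$

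*Proof.* Let $\hat D_t$, $\hat E_t$ and $\hat r_t$ denote the quantities of section 1.4 for $\rho^\varepsilon$. By (2.1), $\hat D_t$ is non-increasing and $\int_0^\infty\hat E_t^2\,dt\le J(\mu^\dagger)$. Hence $\hat E_t^2\le J(\mu^\dagger)/t$ and $\|\hat r_t\|_{L^2(\rho^\varepsilon)}^2\le tJ(\mu^\dagger)$. It follows that
$$J(\nu_t)=\langle q_t,\mu^\dagger\rangle+\langle\hat r_t,K\nu_t-f\rangle_{L^2(\rho^\varepsilon)}\le2J(\mu^\dagger).$$
The same bound holds for $\mu_t$.

Define $\tilde r_t=\int_0^t(f-K\nu_s)\,ds$ in $L^2(\rho)$. By (5.1), $\|L_\rho\tilde r_t-q_t\|_\infty\le C\varepsilon t$. Therefore
$$\tfrac12\partial_t\|\tilde r_t-r_t\|^2\le-\langle q_t-p_t,\nu_t-\mu_t\rangle+C\varepsilon t\le C\varepsilon t,$$
$$\tfrac12\partial_t\|\tilde r_t-r_\infty\|^2\le-\langle q_t-L_\rho r_\infty,\nu_t-\mu^\dagger\rangle+C\varepsilon t\le-\hat D_t+C\varepsilon t.$$
The first inequality and theorem 3.1 give $\|\tilde r_t-r_\infty\|^2\le C(e^{-ct}+\varepsilon t^2)$. Integrating the second over $[t,2t]$ then gives $t\hat D_{2t}\le C(e^{-ct}+\varepsilon t^2)$. Since $\hat D$ is bounded,
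$$\hat D_t\le C(e^{-ct}+\varepsilon t)\qquad(t\ge0).$$
Apply this at the time $\min(t,c^{-1}\log(1/\varepsilon))$ and use monotonicity to bound the Bregman distance. For the loss, (5.1) and (2.1) give
$$2\mathcal R_f(\nu_t)\le\hat E_t^2+C\varepsilon\le\hat D_{t-1}+C\varepsilon\qquad(t\ge1).$$
For $t\le1$ the loss is bounded, because $J(\nu_t)$ is. ∎

## 6 Sharpness of the rates

In this section we show that theorem 3.1 has the right order, and that it cannot extend to all targets with a source element.

**Theorem 6.1** (Sharpness). *Consider the flow without biases for the standard Gaussian on $\mathbb R^2$.*

*(i) There are a smooth even weight and a target with one neuron for which $\min\{\mathcal R_f(\mu_t),D_t\}\ge ce^{-Ct}$ for all $t$.*

*(ii) For $V=1$ there is a target $f=K\mu^\dagger$ with a source element such that, for every $\gamma>0$, neither $D_t=\mathcal O(t^{-1-\gamma})$ nor $\mathcal R_f(\mu_t)=\mathcal O(t^{-2-\gamma})$ holds.*

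Parametrise $\Omega$ by the angle $\theta$. Then $\langle\sigma_\theta,\sigma_{\theta'}\rangle=k(\theta-\theta')$, where $k$ is the periodic arc-cosine kernel (Cho and Saul, 2009),
$$k(\theta)=\frac{\sin|\theta|+(\pi-|\theta|)\cos\theta}{2\pi}\qquad(|\theta|\le\pi).$$
Differentiation gives $k''+k=|\sin\theta|/\pi$. Hence $k\in C^{2,1}$ and
$$(\partial_\theta^2+1)^2k=\tfrac2\pi(\delta_0+\delta_\pi).\tag{6.1}$$
Moreover, $k\ge0$, and $1-2k\ge0$ vanishes only at $0$, where its second derivative is $1$.

*Proof of (i).* Take $\mu^\dagger=\delta_0$ and $V=1+\beta\sin2\theta$ with a small $\beta>0$. The constants in this proof are independent of $\beta$. Until the time $t_1=\min V/k$, we have $p_t=tk$. Since $(V/k)'(0)\ne0$, we have $2(1-\beta)\le t_1<2$. Thus $D_{t_1}=1-t_1/2\in(0,\beta]$. At time $t_1$ a neuron that is positively correlated with $f$ becomes available, so $E_{t_1}<\|f\|$. Hence $\mu_t\ne0$ for all $t\ge t_1$.

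There are $\beta_0>0$ and a small interval $I$ around $0$ with the following property. If $\beta\le\beta_0$ and $\|p-2k\|_{C^2}\le\beta_0$, then $V+p>0$ everywhere, $V-p>0$ outside $I$, and $\frac12\le(V-p)''\le2$ on $I$.

The map $t\mapsto p_t$ is continuous into $C^2$, because $\mu_t$ is bounded. Let $[t_1,t_2)$ be the maximal interval on which $\|p_t-2k\|_{C^2}<\beta_0$. There $V-p_t$ has exactly one zero $\theta_t$, and (1.2) gives $\mu_t=2k(\theta_t)\delta_{\theta_t}$. Consequently
$$E_t^2=\tfrac12-2k(\theta_t)^2\asymp\theta_t^2\asymp(V-p_t)(0)=D_t.$$
Since $\partial_tD_t=-E_t^2$, we obtain
$$D_{t_1}e^{-C(t-t_1)}\le D_t\le D_{t_1}e^{-c(t-t_1)}\qquad(t_1\le t<t_2).$$
Also $\|\partial_tp_t\|_{C^2}\le C|\theta_t|\le C\sqrt{D_t}$, so $\|p_t-2k\|_{C^2}\le C\sqrt\beta$ on this interval. For small $\beta$ this forces $t_2=\infty$, and the claim follows. ∎

*Proof of (ii).* Take $d\mu^\dagger=e^{-1/|\sin\theta|}d\theta$. The function $\phi(x)=\frac\pi2|x|$ satisfies $L_\rho\phi=1$, so it is a source element. By (2.2),
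$$|p_t-1|\le\|\sigma_\theta\|\,\|\phi\|=\pi/2<2.$$
Thus $p_t>-1$, and $\mu_t\ge0$ for all $t$.

Choose $0\le\chi\in C_c^\infty(-1,1)$ with integral one, and put $\chi_h(\theta)=\chi(\theta/h)$ for $0<h\le1$. By (6.1) and $\mu_s\ge0$,
$$\int p_t\,(\partial_\theta^2+1)^2\chi_h\,d\theta\le\frac{4t}\pi\,he^{-1/h}.$$
Since $\int(\partial_\theta^2+1)^2\chi_h\,d\theta=h$, it follows that
$$h\Big(1-\frac{4t}\pi e^{-1/h}\Big)\le Ch^{-3}\|1-p_t\|_\infty.$$
Taking $h=1/(2\log t)$ gives, for large $t$,
$$\|1-p_t\|_\infty\ge c(\log t)^{-4}.\tag{6.2}$$

Either of the two rates in (ii) would imply $E_t=\mathcal O(t^{-1-\gamma/2})$, because $E_{2t}^2\le D_t/t$. Then $p_t$ would converge uniformly to some $p_\infty\le1$ at the rate $t^{-\gamma/2}$. Since $\int(1-p_\infty)\,d\mu^\dagger=\lim D_t=0$ and $\mu^\dagger$ has full support, we would have $p_\infty=1$. This contradicts (6.2). ∎

## 7 Discussion

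The speed of the inverse scale space flow depends strongly on the sparsity of the target. Under a source condition alone, the exponent in the Bregman bound of Heeringa et al. is optimal, even for Gaussian data. For finite ReLU networks satisfying (A1)–(A3), the convergence is exponential. Under noise or sampling bias, it remains exponential until a level set by the perturbation is reached.

The constants in theorem 3.1 depend on the network and on the distribution, and they are not explicit. In particular, proposition 3.7 does not bound the limiting curvature from below in terms of the width or the separation of the neurons. The theorem counts flow time or Bregman steps. Each step is still a convex problem over measures, so we make no claim about computational complexity.

The proof does not cover targets with two neurons on the same hyperplane, neurons that are affine on the data, or a kink of $V$ at a target neuron. It also does not show that the exponentially small mass away from the target neurons vanishes after a finite time.
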